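\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SC}{\mathrm{SC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}{Mechanism}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}[section]

\title{A $7/3$-Approximation for Strategyproof Facility Location\\ with Public Locations and Private Max and Sum Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $k\ge 2$ facilities from a finite set in a metric space so as to minimize the total cost of $n$ agents. The agents' locations are public, but each agent privately knows whether its cost is its maximum or its average distance to the chosen facilities. Gruszecki and Anshelevich gave a deterministic strategyproof $(3-\frac2k)$-approximation for this problem, a better bound (also tending to $3$) when the fraction of each type is known, and a lower bound of $1.186$.

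We give a deterministic strategyproof $(\frac73-\frac4{3k})$-approximation for every metric space. It uses no information about the types, and improves on both earlier upper bounds for every $k$. Its running time is polynomial for fixed $k$. We also prove that no deterministic strategyproof mechanism has ratio below $\frac{2k}{k+1}$, even on a line and even if the fraction of each type is known. Finally, we give a polynomial-time deterministic strategyproof $2$-approximation on the line, so the optimal deterministic ratio on the line tends to exactly $2$ as $k$ grows.
\end{abstract}

\section{Introduction}
A town that builds several different facilities, or an electorate that chooses a committee, selects $k$ points of a metric space on behalf of agents who care about all $k$ of them. When the quality of the outcome depends on information that only the agents have, we want a \emph{strategyproof} mechanism, under which lying never helps, whose outcome has nearly the smallest possible total cost. Such mechanisms have been studied for many variants of facility location; see \cite{PT} and the survey \cite{survey}.

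\subsection{Private Cost Types}
An agent who uses all the facilities may judge them by the longest trip or by the average trip. Gruszecki and Anshelevich \cite{GA} introduced a model in which both kinds of agent are present. In their main setting the planner knows where everyone is, but not who is of which kind. They showed that treating everyone as an average-cost agent loses a factor of at most $3-2/k$, and that a loss of $1.186$ is unavoidable for deterministic mechanisms. They named this gap as their main open question. In particular, it was not known whether a constant below $3$ is achievable for all $k$, even on a line.

For large $k$, we narrow the gap to $[2,7/3]$ in general metrics, and we close it on the line.

\subsection{Our Model}
We use the model of \cite{GA}. A set $\C$ of $n$ agents and a finite set $\F$ of possible facilities lie in a metric space with distance $d$, and all distances are public. A \emph{solution} is a set $X\subseteq\F$ of size $k$, where $2\le k\le|\F|$. Write
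\[
D(i,X)=\max_{x\in X}d(i,x),\qquad d(i,X)=\frac1k\sum_{x\in X}d(i,x).
\]
A \emph{max-type} agent has cost $D(i,X)$ and a \emph{sum-type} agent has cost $d(i,X)$. A type profile is described by the set $M\subseteq\C$ of max-type agents. The social cost, which we divide by $n$ for convenience, is
\[
\SC_M(X)=\frac1n\Big[\sum_{i\in M}D(i,X)+\sum_{i\notin M}d(i,X)\Big].
\]
It can only increase when $M$ grows.

A mechanism maps reported types to a solution. All mechanisms in this paper are deterministic. A mechanism is \emph{strategyproof} if, whatever the others report, no agent can lower its cost by reporting the wrong type. It is an \emph{$R$-approximation} if under truthful reports its output $X$ always satisfies $\SC_M(X)\le R\min_O\SC_M(O)$.

\subsection{Our Contributions}
\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcccc}
\hline
 & Bound & $k=2$ & $k=3$ & $k=5$ & $k\to\infty$\\
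\hline
Upper \cite{GA} & $3-\frac2k$ & 2 & 2.333 & 2.6 & 3\\
Upper, $|M|/n$ known \cite{GA} & $\frac{2}{1-k+\sqrt{k^2-k+1}}-1$ & 1.732 & 2.097 & 2.433 & 3\\
Upper (Theorem \ref{thm:main}) & $\frac73-\frac4{3k}$ & 1.667 & 1.889 & 2.067 & 2.333\\
Lower (Theorem \ref{thm:lower}) & $\frac{2k}{k+1}$ & 1.333 & 1.5 & 1.667 & 2\\
\hline
\end{tabular}
\caption{Deterministic strategyproof mechanisms in general metrics, with public locations and private types. The previous lower bound was $1.186$, proved for $k=2$ in \cite{GA}.}
\label{tab}
\end{table}

Our main result is a strategyproof $(\frac73-\frac4{3k})$-approximation in every metric space (Theorem \ref{thm:main}). It needs no information about the types, yet for every $k$ it also beats the bound that \cite{GA} obtain by knowing $|M|/n$; see Table \ref{tab}. Indeed, that bound equals $1+\frac2k(\sqrt{k^2-k+1}-1)$. This is $\sqrt3>\frac53$ for $k=2$, and it exceeds $3-\frac3k>\frac73-\frac4{3k}$ for $k\ge3$. There is a price in running time: our mechanism is polynomial only for fixed $k$, whereas the $(3-\frac2k)$-approximation is polynomial for all $k$.

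Next, we show that no strategyproof mechanism has ratio below $\frac{2k}{k+1}$ (Theorem \ref{thm:lower}). This already holds for two agents on a line, and it holds when $|M|/n$ is known.

Lastly, we give a polynomial-time strategyproof $2$-approximation on the line (Theorem \ref{thm:line}). By the lower bound, no smaller constant works for all $k$. Both of our mechanisms ignore the reports. We show that, in general metrics, no mechanism of this kind achieves ratio $2.02$ for all $k$ (Theorem \ref{thm:oblivious}). We do not determine the optimal ratio for general metrics.

\subsection{Related Work}
The closest work is \cite{GA}. From it we take the model, the idea of obtaining strategyproofness by ignoring the reports, the triangle-inequality estimate behind Lemma \ref{lem:spread}, and the contiguity of optimal solutions on a line. For private types, their mechanisms return an optimum of the all-sum or the all-max profile. Ours may return any solution, and our analysis examines two successive profiles on which candidate solutions fail.

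Han and Anshelevich \cite{HA} ask for one solution that is good for two objectives at once. For the all-sum and all-max profiles they obtain a factor of $\min(\sqrt k,3)$. Comparing solutions through the $k$-th cheapest facility, as we do, goes back to their Lemma 3.1. We need one solution that is good for all $2^n$ profiles, which is an instance of the relative regret criterion in robust optimization \cite{KY}.

Gai, Liang and Wang \cite{GLW} study private cost types for two facilities on a line, with sum-type agents and agents who use only the closest facility. Much of the other work on max and sum costs, such as \cite{DLV,LV}, gives all agents the same kind of cost and makes their locations private. Private locations are also treated in \cite{GA}; we do not consider them here.

\section{Unknown Agent Types in General Metrics}
Say that a solution $Y$ \emph{$R$-beats} a solution $X$ if $\SC_M(X)>R\cdot\SC_M(Y)$ for some $M\subseteq\C$. The type of each agent can be chosen separately, so this is equivalent to
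\begin{equation}\label{eq:test}
\sum_{i\in\C}\max\big\{D(i,X)-R\,D(i,Y),\ d(i,X)-R\,d(i,Y)\big\}>0 .
\end{equation}
Call $X$ \emph{$R$-robust} if no solution $R$-beats it.

\begin{mechanism}
The mechanism $\mathit{Rob}_R$ returns the first $R$-robust solution in a fixed order.
\end{mechanism}

Provided that an $R$-robust solution exists, $\mathit{Rob}_R$ is an $R$-approximation by definition, and it is strategyproof because its output does not depend on the reports. By \eqref{eq:test} it can be run with $O(kn|\F|^{2k})$ arithmetic operations. What needs proof is existence.

\begin{theorem}\label{thm:main}
Let $R=\frac73-\frac4{3k}$. Every instance, in any metric space, has an $R$-robust solution. Hence, with public locations and private types, $\mathit{Rob}_R$ is a deterministic strategyproof $(\frac73-\frac4{3k})$-approximation.
\end{theorem}

\paragraph{Notation:} Let $\theta=1-1/k$ and $\kappa=1/\theta>1$, so that $R=1+\frac43\theta$. For $W\subseteq\C$ and $x\in\F$, let $c_W(x)=\frac1n\sum_{i\in W}d(i,x)$, and let $c(x)=c_\C(x)$. Let $A$ consist of $k$ facilities with the smallest values of $c$, and let $\tau=\max_{a\in A}c(a)$. If $\SC_\emptyset(A)=0$, then $A$ costs $0$ under every profile and we are done. So for the proof of Theorem \ref{thm:main} we scale the metric to have
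\[
\SC_\emptyset(A)=\frac1k\sum_{a\in A}c(a)=1 .
\]
The \emph{spread} of a solution is $\Delta(X)=\kappa\max_{i}\,[D(i,X)-d(i,X)]$. Thus, for disjoint $M,U\subseteq\C$,
\begin{equation}\label{eq:switch}
\SC_{M\cup U}(X)\le \SC_M(X)+\theta\,\frac{|U|}{n}\,\Delta(X).
\end{equation}

\begin{observation}\label{obs}
Every $x\notin A$ has $c(x)\ge\tau$. Every solution $X$ has $\SC_\C(X)\ge\tau$, and $\SC_M(X)\ge1$ for all $M$.
\end{observation}

The first claim holds by the choice of $A$. For the others, $X$ contains some $x$ with $c(x)\ge\tau$, and $\SC_M(X)\ge\SC_\emptyset(X)\ge\SC_\emptyset(A)$.

Before the details, here is the idea. Start from a solution with a good trade-off between all-sum cost and spread. Suppose it is beaten by $Y$ on a profile $M$, and $Y$ is in turn beaten by $Z$ once some further agents $U$ become max-type. Then $Y$ has large spread. So does $Z$, unless $Z$ is expensive, since otherwise we would have started from $Z$. Large spreads force $Y$ to be far from $M$ and $Z$ to be far from $U$. For a facility that $Y$ and $Z$ share, both distances are paid for out of the cost of that one facility. Where $Y$ and $Z$ differ, one of them uses a facility of cost at least $\tau$, and $\tau$ bounds the spread we started from. Either way, $Y$ and $Z$ are too expensive to have won by a factor of $R$.

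We first bound the spread, using a per-agent form of the estimate in \cite[Lemma 2.1]{GA}.

\begin{lemma}\label{lem:spread}
For every solution $X$ and agent $j$, we have $\Delta(X)\le D(j,X)+d(j,X)$. Moreover, $\Delta(A)\le\tau+1$.
\end{lemma}
\begin{proof}
Fix an agent $i$, and let $x^*$ be its farthest facility in $X$. Each of the other $k-1$ facilities $x\in X$ satisfies $d(i,x^*)-d(i,x)\le d(j,x^*)+d(j,x)$. Summing and dividing by $k$ gives
\[
D(i,X)-d(i,X)\le\tfrac{k-2}{k}\,d(j,x^*)+d(j,X).
\]
Note that $\frac{k-2}{k}v+u\le\theta(v+u)$ whenever $u\le v$. The first claim follows with $v=D(j,X)$ and $u=d(j,X)$. For the second, take $X=A$, average the displayed inequality over $j$, and use $v=\tau$ and $u=1$.
\end{proof}

The next lemma constructs $Y$ and $Z$.

\begin{lemma}\label{lem:chain}
Suppose that no solution is $R$-robust. Then there are solutions $Y,Z$ and disjoint sets $M,U\subseteq\C$ with $M\ne\emptyset$ for which the following holds. Put
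\[
r=\frac{|M|}n,\quad w=\frac{|U|}n,\quad q=\frac wr,\quad e_1=\SC_M(Y)-1,\quad e_2=\SC_U(Z)-1,
\]
and $H=\frac43+(\frac43+\kappa)e_1$. Then $e_1,e_2\ge0$ and
\begin{align}
r(\tau+1)&>H,\label{eq:a}\\
w\Delta(Y)&>\tfrac43+(\tfrac43+\kappa)e_2-\kappa e_1,\label{eq:b}\\
w\Delta(Z)&\ge qH\,(1-\tfrac34\kappa e_2).\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
For any choice of the sets, $e_1,e_2\ge0$ by Observation \ref{obs}. Define
\[
\phi(X)=\frac{R-\SC_\emptyset(X)}{R-1},
\]
so that $\phi(X)\le1=\phi(A)$. Among the solutions with $\phi(X)>0$, let $X_0$ minimize $\Delta(X)/\phi(X)$, and let $T$ be the minimum. By Lemma \ref{lem:spread}, $T\le\Delta(A)\le\tau+1$.

Since $X_0$ is not $R$-robust, there are $M$ and $Y$ with $R\cdot\SC_M(Y)<\SC_M(X_0)$. By \eqref{eq:switch},
\[
R(1+e_1)<\SC_\emptyset(X_0)+\theta r\Delta(X_0)=R+\theta\,\phi(X_0)\,(rT-\tfrac43).
\]
As $0<\phi(X_0)\le1$ and $\kappa R=\frac43+\kappa$, this gives $rT>H$. Hence $r>0$ and \eqref{eq:a} holds.

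Since $Y$ is not $R$-robust, there are $M'$ and $Z$ with $R\cdot\SC_{M'}(Z)<\SC_{M'}(Y)$. Let $U=M'\setminus M$. Then $U\subseteq M'\subseteq M\cup U$, so
\[
R(1+e_2)\le R\cdot\SC_{M'}(Z)<\SC_{M\cup U}(Y)\le1+e_1+\theta w\Delta(Y).
\]
Multiplying by $\kappa$ and rearranging gives \eqref{eq:b}.

Finally, $\SC_\emptyset(Z)\le1+e_2$, so $\phi(Z)\ge1-\frac34\kappa e_2$. If this last quantity is not positive, then \eqref{eq:c} is trivial. Otherwise the choice of $T$ gives $w\Delta(Z)\ge wT\phi(Z)\ge qH\phi(Z)$, and \eqref{eq:c} follows.
\end{proof}

Fix the objects given by Lemma \ref{lem:chain}. We will bound the left sides of \eqref{eq:a}--\eqref{eq:c} from above, one facility at a time. Arrange $A$, $Y$ and $Z$ into $k$ triples $(a,y,z)\in A\times Y\times Z$, using each member of each set once, so that $y=a$ whenever $a\in Y$ and $z=a$ whenever $a\in Z$. Then $y\ne a$ implies $y\notin A$, and likewise for $z$. Call a triple \emph{shared} if $a=y=z$. Let
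\[
p_1=\frac1n\sum_{i\in M}D(i,Y),\qquad p_2=\frac1n\sum_{i\in U}D(i,Z),
\]
and associate six numbers with each triple:
\[
\begin{aligned}
s&=c(a), &\qquad \alpha&=p_1+c_{\C\setminus M}(y)-s, &\qquad \xi&=p_1+c_M(y),\\
h&=r(\tau+s), & \beta&=p_2+c_{\C\setminus U}(z)-s, & \zeta&=p_2+c_U(z).
\end{aligned}
\]
A bar denotes the average over the $k$ triples. We have
\begin{equation}\label{eq:means}
\bar s=1,\quad\bar\alpha=e_1,\quad\bar\beta=e_2,\quad\bar h=r(\tau+1),\quad\bar\xi\ge r\Delta(Y),\quad\bar\zeta\ge w\Delta(Z),
\end{equation}
where the last two follow by summing Lemma \ref{lem:spread} over $j\in M$ and over $j\in U$.

\begin{lemma}\label{lem:triples}
Every triple satisfies $\alpha,\beta\ge0$ and
\begin{equation}\label{eq:all}
\xi\le2s+2\alpha,\qquad (1+q)h\le\tau+s,\qquad h\le2s+\alpha .
\end{equation}
Every triple that is not shared satisfies
\begin{equation}\label{eq:non}
\tau\le s+\alpha+\beta,\qquad\text{and hence}\qquad(1+q)h\le2s+\alpha+\beta .
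\end{equation}
Every shared triple satisfies
\begin{align}
\xi+\zeta\le p_1+p_2+s&\le2s+\alpha+\beta,\label{eq:s1}\\
(1+q)h&\le2s+\alpha+q\xi,\label{eq:s2}\\
q(1+q)h&\le q(2s+\beta)+\zeta.\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
Since $p_1\ge c_M(y)$, we have $s+\alpha\ge c(y)$. Either $y=a$ and $c(y)=s$, or $y\notin A$ and $c(y)\ge\tau\ge s$. So $\alpha\ge0$, and $s+\alpha\ge\tau$ if $y\ne a$. The same holds for $\beta$ and $z$. Also $\xi\le2p_1\le2(s+\alpha)$, and $(1+q)h=(r+w)(\tau+s)\le\tau+s$. This proves \eqref{eq:non} and the first two parts of \eqref{eq:all}. It also proves the third part when $y\ne a$.

Now suppose $y=a$. Then $\xi\le p_1+s\le2s+\alpha$. For $i\notin M$ and $j\in M$, the triangle inequality gives $D(i,Y)\le d(i,y)+d(j,y)+D(j,Y)$. Averaging over $j\in M$ gives $D(i,Y)\le d(i,y)+\xi/r$. Therefore, by Observation \ref{obs},
\[
\tau\le\SC_\C(Y)\le s+\alpha+\frac{1-r}{r}\,\xi,\qquad\text{that is,}\qquad h\le r(2s+\alpha)+(1-r)\xi .
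\]
This gives $h\le2s+\alpha$. Because $\xi\le2s+\alpha$, the last displayed bound does not decrease when we replace $r$ by $\frac r{r+w}=\frac1{1+q}\ge r$. This gives \eqref{eq:s2}.

Next suppose $z=a$. If $w=0$, then \eqref{eq:s3} is trivial. Otherwise the same argument gives $\zeta\le2s+\beta$ and $qh=w(\tau+s)\le w(2s+\beta)+(1-w)\zeta$. Replacing $w$ on the right by $\frac q{1+q}\ge w$ gives \eqref{eq:s3}.

Finally, $M$ and $U$ are disjoint, so $c_M(a)+c_U(a)\le s\le c_{\C\setminus M}(a)+c_{\C\setminus U}(a)$. For a shared triple, adding $p_1+p_2$ throughout gives \eqref{eq:s1}.
\end{proof}

We now combine these bounds into one inequality that holds for both kinds of triple, so that it can be averaged.

\begin{lemma}\label{lem:combine}
There are $\lambda,\mu\ge0$ with $\mu q\le\frac13$ and $\Lambda:=\lambda+\mu q\ge1$ such that every triple satisfies
\begin{equation}\label{eq:key}
\lambda h+q\xi+\mu\zeta\le\tfrac43(1+\Lambda)\,s+(\tfrac73\Lambda-1)\,\alpha+(\tfrac73-2\mu q)\,\beta .
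\end{equation}
\end{lemma}
\begin{proof}
In each of three cases, we bound the left side by a combination of the nonnegative numbers $s,\alpha,\beta$ and compare coefficients.

\medskip\noindent{\bf Case 1:} $q\ge1$. Every triple satisfies
\[
q(1+q)h+\xi\le2(1+q)s+(2+q)\alpha+(1+q)\beta .
\]
For shared triples this follows from \eqref{eq:s3} and \eqref{eq:s1}, and for the others from \eqref{eq:non} and \eqref{eq:all}. Let
\[
\gamma=\min\Big\{q,\frac7{3(1+q)}\Big\},\qquad\lambda=\Lambda=\gamma q(1+q),\qquad\mu=0 .
\]
Since $\gamma(1+q)\ge2$, we have $\Lambda\ge2q\ge2$. Multiply the inequality above by $\gamma$, and add $q-\gamma$ times the inequality $\xi\le2s+2\alpha$. This gives
\[
\lambda h+q\xi\le2q(1+\gamma)s+q(2+\gamma)\alpha+\gamma(1+q)\beta .
\]
The coefficient of $\beta$ is at most $\frac73$. For $\alpha$, we have $2q+\gamma q+1\le\Lambda+\frac\Lambda2+\frac\Lambda2\le\frac73\Lambda$. For $s$, we need $\gamma q(2q-1)\ge3q-2$. If $\gamma=q$, this says $(q-1)(2q^2+q-2)\ge0$. If $\gamma=\frac7{3(1+q)}$, it says $5(q-1)^2+1\ge0$. Both are true.

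\medskip\noindent{\bf Case 2:} $q<1$ and $p_1+p_2\ge\tau$. By \eqref{eq:all} and \eqref{eq:s1}, the bound $(1+q)h\le2s+\alpha+\beta$ from \eqref{eq:non} now holds for shared triples as well. With $\lambda=\Lambda=1+q$ and $\mu=0$, we get
\[
\lambda h+q\xi\le(2+2q)s+(1+2q)\alpha+\beta .
\]
This implies \eqref{eq:key}, since $2+2q\le\frac43(2+q)$ and $1+2q\le\frac73(1+q)-1$.

\medskip\noindent{\bf Case 3:} $q<1$ and $p_1+p_2<\tau$. Let
\[
\mu=\min\{q,\tfrac13\},\qquad\ell=1-\mu,\qquad\lambda=\ell(1+q).
\]
Then $\mu q\le\frac13$ and $\Lambda=\ell+q\ge1$. If a triple is not shared, then \eqref{eq:non} gives $\xi+\zeta\le2(p_1+p_2)\le2\tau\le2(s+\alpha+\beta)$. Hence
\[
\begin{aligned}
\lambda h+q\xi+\mu\zeta&=\ell(1+q)h+(q-\mu)\xi+\mu(\xi+\zeta)\\
&\le2(\ell+q)s+(\ell+2q)\alpha+(\ell+2\mu)\beta .
\end{aligned}
\]
For shared triples, define
\[
\gamma=\frac{\ell+q\mu-q^2}{1+q^2},\qquad K=q(1+\gamma),\qquad\gamma'=K-\mu,
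\]
so that $\gamma+q\gamma'=\ell$. Since $\ell+q\mu=1-\mu(1-q)\ge q\ge q^2$, we have $\gamma\ge0$. It follows that $K\ge q$ and $\gamma'\ge0$, and then that $\gamma\le\ell\le1$ and $K\le2q$. Adding $\gamma$ times \eqref{eq:s2} to $\gamma'$ times \eqref{eq:s3}, and then applying \eqref{eq:s1}, gives
\[
\lambda h+q\xi+\mu\zeta\le2\ell s+\gamma\alpha+q\gamma'\beta+K(\xi+\zeta)\le(\ell+K)(2s+\alpha+\beta).
\]
So for both kinds of triple, the left side of \eqref{eq:key} is at most
\[
2(\ell+K)s+(\ell+2q)\alpha+(\ell+\max\{K,2\mu\})\beta .
\]
Since $\Lambda=\ell+q$ and $\frac73-2\mu q\ge\frac53$, it suffices to check that
\[
3K\le1+\mu+2q,\qquad3(1+q)\le4\Lambda,\qquad\ell+\max\{K,2\mu\}\le\tfrac53 .
\]
If $q\le\frac13$, then $\mu=q$ and $\Lambda=1$, and all three follow from $K\le2q$ and $q\le\frac13$. If $q>\frac13$, then $\mu=\frac13$, $\ell=\frac23$, $\Lambda=\frac23+q$ and $K=\frac{q(5+q)}{3(1+q^2)}$. The three conditions are then equivalent, in order, to
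\[
(3q-2)^2(2q+3)+q\ge0,\qquad q\ge\tfrac13,\qquad(1-q)(3-2q)\ge0,
\]
all of which hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that no solution is $R$-robust, and apply Lemmas \ref{lem:chain}--\ref{lem:combine}. By \eqref{eq:a}, \eqref{eq:means} and the last part of \eqref{eq:all},
\[
\tfrac43+\tfrac73e_1\le H<\bar h\le2+e_1 .
\]
Thus $e_1<\frac12$ and $H<\frac52$, so \eqref{eq:c} gives $\bar\zeta\ge q(H-2\kappa e_2)$. Combining this with \eqref{eq:a}, \eqref{eq:b} and $q\bar\xi\ge w\Delta(Y)$, we obtain
\[
\begin{aligned}
\lambda\bar h+q\bar\xi+\mu\bar\zeta
&>\Lambda H+\tfrac43+(\tfrac43+\kappa)e_2-\kappa e_1-2\mu q\kappa e_2\\
&=\tfrac43(1+\Lambda)+\big[\tfrac43\Lambda+\kappa(\Lambda-1)\big]e_1+\big[\tfrac43+\kappa(1-2\mu q)\big]e_2\\
&\ge\tfrac43(1+\Lambda)+(\tfrac73\Lambda-1)e_1+(\tfrac73-2\mu q)e_2 .
\end{aligned}
\]
The last step uses $\kappa\ge1$, $\Lambda\ge1$ and $2\mu q\le1$. Averaging \eqref{eq:key} over the triples gives the opposite inequality, a contradiction.
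\end{proof}

We now turn to lower bounds. In the next example an agent's type affects how much it cares about the outcome, but not which outcome it likes least.

\begin{example}\label{ex:line}
Let $n$ be even and $0<\epsilon<\frac12$. On a line, $n/2$ \emph{left} agents are at $-1$ and $n/2$ \emph{right} agents are at $1$. There are $k+1$ facilities: $k-1$ points in $(-\epsilon,\epsilon)$, and the points $-2+\epsilon$ and $2-\epsilon$. Let $X_L$ be the solution that omits $2-\epsilon$, and let $X_R$ be the solution that omits $-2+\epsilon$.
\end{example}

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and every even $n$, no deterministic strategyproof mechanism has approximation ratio below $\frac{2k}{k+1}$. This holds on a line, and even if the mechanism is told the true value of $|M|/n$.
\end{theorem}
\begin{proof}
Suppose a mechanism has a smaller ratio, and consider Example \ref{ex:line} when exactly the left agents are max-type. Under $X_L$, a left agent pays at most $1+\epsilon$ and a right agent pays at most $1+\frac2k+\epsilon$. Every other solution contains $2-\epsilon$, so under it a left agent pays $3-\epsilon$ and a right agent pays at least $1-\epsilon$. Every other solution therefore has ratio at least
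\[
\frac{4-2\epsilon}{2+2/k+2\epsilon},
\]
which tends to $\frac{2k}{k+1}$ as $\epsilon\to0$. So for small enough $\epsilon$, the mechanism returns $X_L$ on truthful reports.

Each solution omits exactly one facility, and $X_L$ omits the unique facility closest to the right agents. Hence $X_L$ is the unique worst solution for a sum-type right agent. Change the reports of the right agents to ``max'', one at a time. If the outcome ever left $X_L$, the agent responsible would have gained by lying. So the outcome is $X_L$ when everyone reports ``max''.

By the symmetric argument, starting from the profile in which exactly the right agents are max-type, this outcome is also $X_R$. That is a contradiction. Both true profiles have $|M|/n=\frac12$, so knowing this value does not help.
\end{proof}

\section{Unknown Agent Types on a Line}
In this section we match the lower bound of Theorem \ref{thm:lower} as $k\to\infty$. We identify agents with their positions. Let the facilities be $f_1<f_2<\dots<f_{|\F|}$, and call the solutions $W_j=\{f_j,\dots,f_{j+k-1}\}$ \emph{contiguous}.

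\begin{theorem}\label{thm:line}
On a line, some contiguous solution is $2$-robust, and it can be found in polynomial time. Hence, with public locations and private types, there is a polynomial-time deterministic strategyproof $2$-approximation on the line.
\end{theorem}

We use two lemmas. The first is Theorem 3.1 of \cite{GA}, and we include a short proof.

\begin{lemma}\label{lem:contiguous}
On a line, for every $M$, some contiguous solution minimizes $\SC_M$.
\end{lemma}
\begin{proof}
Take an optimal solution $O$ that spans the shortest interval, and suppose a facility $f\notin O$ lies inside this interval. The function $c_{\C\setminus M}$ is convex on the line, so its value at one of the two endpoints is at least its value at $f$. Replace that endpoint by $f$. The total cost of the sum-type agents does not increase. The interval shrinks, so no max-type agent's cost increases either. This contradicts the choice of $O$.
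\end{proof}

The second lemma bounds what an agent contributes to \eqref{eq:test} when a solution is compared with one further to the right.

\begin{lemma}\label{lem:tent}
Let $X\ne Z$ be solutions with $X\subset[-1,1]$ and $Z\setminus X\subset[1,\infty)$. Let $z$ be the mean of the points of $Z$, and let
\[
g(i)=\max\{D(i,X)-2D(i,Z),\ d(i,X)-2d(i,Z)\}.
\]
If $i\le0$, then $g(i)\le-d(i,Z)$. If $i\ge0$, then $g(i)\le1+2z-i$ and $g(i)\le\max\{0,3i-1\}$.
\end{lemma}
\begin{proof}
An agent $i\le0$ is at least as close to every point of $X$ as to any point of $Z\setminus X$. So under either type, its cost for $X$ is at most its cost for $Z$, and the latter is at least $d(i,Z)$. This gives the first claim.

Now let $i\ge0$. Every point of $X$ is within distance $1+i$ of $i$, and $D(i,Z)\ge d(i,Z)\ge i-z$. Hence $g(i)\le1+2z-i$. Every point of $Z\setminus X$ is at distance at least $1-i$ from $i$, so $D(i,X)-2D(i,Z)\le3i-1$. To bound $d(i,X)-2d(i,Z)$, pair the points of $X\setminus Z$ with those of $Z\setminus X$. Each pair contributes at most $(3i-1)/k$, and each point of $X\cap Z$ contributes at most $0$.
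\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $j$ be the smallest index such that no $W_{j'}$ with $j'>j$ $2$-beats $W_j$. The last index has this property, so $j$ exists, and \eqref{eq:test} lets us find it in polynomial time. We claim that $Y=W_j$ is $2$-robust.

Suppose not. By Lemma \ref{lem:contiguous}, $Y$ is $2$-beaten by a contiguous solution $V$, whose index must be less than $j$. So $j>1$, and by the choice of $j$, the solution $X=W_{j-1}$ is $2$-beaten by a contiguous solution $Z$ of index at least $j$. Translate and scale the line so that $f_{j-1}=-1$ and $f_{j+k-1}=1$. Then
\[
X,Y\subset[-1,1],\qquad Z\setminus X\subset[1,\infty),\qquad V\setminus Y\subset(-\infty,-1].
\]
Thus Lemma \ref{lem:tent} applies to $(X,Z)$ and, after reflecting the line, to $(Y,V)$. Let $z$ be the mean of $Z$, and let $-v$ be the mean of $V$.

Let $g$ be as in Lemma \ref{lem:tent}, so that $\sum_ig(i)>0$ by \eqref{eq:test}. The lemma shows that $g(i)>0$ only if $\frac13<i<1+2z$. Hence $z>-\frac13$, and symmetrically $v>-\frac13$. In particular, the numbers $1+3z$, $1+3v$, $1+z+2v$ and $1+2z+v$ are all positive.

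For $i\ge\frac13$, multiply $g(i)\le3i-1$ by $\frac{1+2z+v}2$, multiply $g(i)\le1+2z-i$ by $\frac{1+3v}2$, and add. The result is $(1+z+2v)\,g(i)\le(1+3z)(i+v)$. Since $i+v\le d(i,V)$, we get
\[
(1+z+2v)\,g(i)\le(1+3z)\,d(i,V).
\]
This also holds for $0\le i<\frac13$, where $g(i)\le0$. Let $P=\sum_{i\ge0}d(i,V)$ and $Q=\sum_{i<0}d(i,Z)$, with both sums taken over agents. Summing over all agents, and using $g(i)\le-d(i,Z)$ for $i<0$, gives the first inequality below. The reflected argument gives the second; both parts of Lemma \ref{lem:tent} cover agents at $0$, so these can be counted on either side.
\[
(1+z+2v)\,Q<(1+3z)\,P,\qquad(1+2z+v)\,P<(1+3v)\,Q .
\]
Hence $P,Q>0$. Multiplying the two inequalities yields
\[
0>(1+z+2v)(1+2z+v)-(1+3z)(1+3v)=2(z-v)^2,
\]
which is impossible.
\end{proof}

One might hope that a $2$-robust solution exists in every metric space. The following example shows that this is false.

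\begin{example}\label{ex:general}
For an integer $p\ge2$, let $k=p^3$ and $t=p^2$. The facilities form three disjoint sets $F_1,F_2,F_3$ of sizes $k$, $k-t$ and $t$. There are two groups of agents.
\begin{itemize}
\item For each sequence $\sigma\in F_1^t$, group $G_1$ has ten agents at a point of their own. This point is at distance $3$ from the facilities that occur in $\sigma$, distance $1$ from the rest of $F_1$, and distance $1.2$ from each facility of $F_2\cup F_3$.
\item Group $G_2$ has $7k^t$ agents at a single point. This point is at distance $1$, $0.8$ and $3.2$ from each facility of $F_1$, $F_2$ and $F_3$, respectively.
\end{itemize}
Distinct agent points are at distance $2$. Distinct facilities $x,y$ are at distance $\min_i\,[d(i,x)+d(i,y)]$.
\end{example}

These distances form a metric, because $|d(i,x)-d(j,x)|\le2\le d(i,x)+d(j,x)$ for every facility $x$ and all distinct agent points $i,j$.

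\begin{theorem}\label{thm:oblivious}
For large enough $p$, Example \ref{ex:general} has no $2.02$-robust solution. Hence no deterministic mechanism that uses no information about the types is a $2.02$-approximation for all $k$ in general metrics.
\end{theorem}
\begin{proof}
Let $X$ be any solution. First suppose $|X\cap F_1|\ge t$. The fraction of sequences $\sigma$ that avoid $X$ is at most $(1-t/k)^t\le e^{-p}$, and the agents of every other sequence have $D(i,X)=3$. So
\[
\frac{\SC_{G_1}(X)}{\SC_{G_1}(F_2\cup F_3)}\ge\frac{10\cdot3\,(1-e^{-p})+7\cdot0.8}{10\cdot1.2+7\,(0.8+2.4/p)}\ \longrightarrow\ \frac{35.6}{17.6}>2.02
\]
as $p\to\infty$. Now suppose $|X\cap F_1|<t$. Since $|F_2|=k-t$, the solution $X$ contains a facility of $F_3$. So
\[
\frac{\SC_{G_2}(X)}{\SC_{G_2}(F_1)}\ge\frac{10\cdot1.2\,(1-1/p)+7\cdot3.2}{10\,(1+2/p)+7}\ \longrightarrow\ \frac{34.4}{17}>2.02 .\qedhere
\]
\end{proof}

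\section{Conclusion}
When locations are public, a single solution is within a factor of $\frac73-\frac4{3k}$ of the optimum for every assignment of max and sum types, and no deterministic strategyproof mechanism guarantees less than $\frac{2k}{k+1}$. On a line, the best constant that such a mechanism can guarantee for all $k$ is exactly $2$.

In general metrics this constant lies between $2$ and $7/3$, and its value remains open. By Theorem \ref{thm:oblivious}, a mechanism that reaches $2$ would have to use information about the types. We also do not know the exact ratio for any fixed $k\ge2$, or whether a constant below $3$ can be achieved in general metrics in time polynomial in $k$.

\end{document}
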